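# A Self-Starting Full-Newton Step Method for Linear and Weighted Quadratic Programming with Õ(n^{3/8}) Expected Steps under Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix arbitrary data for a linear, convex quadratic or weighted convex quadratic program in $n$ variables, and choose the direction of each sign constraint by a fair coin. For this classical sign-invariant model we give a deterministic full-Newton step method that needs no starting point and no rank, nondegeneracy or feasibility assumption. For every choice of signs, it either satisfies the optimality conditions within $\varepsilon$ or certifies that no primal-dual solution has norm at most $R$. Averaged over all $2^n$ sign patterns, solvable or not, it solves $O(n^{3/8}L^{5/4}\log^2 n)$ Newton systems in exact arithmetic. Here $L$ is logarithmic in $n$, $R$, $1/\varepsilon$ and the norms of the data. If, in addition, only a random subset of the variables, of uniformly random size, is retained, the exponent $3/8$ drops to $1/4$.

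**Keywords:** quadratic programming; interior-point methods; full-Newton step; weight vector; average-case complexity

## 1. Introduction

The interior-point methods (IPMs) that followed Karmarkar's work [1] need $O(\sqrt n\log(1/\varepsilon))$ Newton steps for linear optimization (LO) [2] and convex quadratic programming (CQP) [3]. Full-Newton step methods [4] attain this order. So do their variants based on Darvay's algebraic equivalent transformation (AET) [5], and their extension [7] to Potra's weighted complementarity problem [6]. Rao, Su and Kheirfam [8] combined the square-root AET with a variable weight vector for CQP. Their analysis uses an update parameter $\theta=O(1/\sqrt n)$, whereas their experiments use $\theta=0.2$. This suggests asking whether typical problems really need $\sqrt n$ steps.

Smaller counts are known for LO with a constraint matrix of low rank [9] and for special structures such as M-matrices [10]. The recent method of Jiang, Kyng and Zöcklein [11] has few outer iterations, but each forms an explicit inverse and makes $\tilde O(n^2)$ coordinate updates. We count linear systems, each with one right-hand side.

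In the *sign-invariant model*, an adversary chooses all the data and only the directions of the inequalities are random. For the simplex method, Haimovich [12] analyzed the phase that begins at a given vertex. Adler and Megiddo [13], Todd [14], and Adler, Karp and Shamir [15] then analyzed complete algorithms. For IPMs, Dedieu, Malajovich and Shub [16] bounded the average geometric curvature of the central path, which does not by itself bound the number of steps. The probabilistic bounds of [17,18], in other models, keep the factor $\sqrt n$. The order $n^{1/4}$ anticipated by Mizuno, Todd and Ye [19] rests on a heuristic assumption about the iterates.

We prove the expected bound $\tilde O(n^{3/8})$ for a complete algorithm, where $\tilde O$ hides powers of the logarithm $L$ defined in Section 5. It covers LO, CQP and weighted CQP with any nonnegative weight vector. We know of no earlier bound with exponent below $1/2$ for a complete IPM on general data in this model.

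The main obstacle is the start. Computing a first central point includes the scaling problem for positive semidefinite matrices, to which LO itself reduces [20]. The usual artificial starting constructions depend on the signs, and so destroy the symmetry of the model. We instead deform the matrix of the problem along a path that does not depend on the signs.

The proof has three parts.

1. Correcting the weight vector in the step of [8] gives a method whose cost is governed by the $\ell_\infty$-length of the path. This parallels the curvature integral of [28]. The correction is a form of the Peaceman–Rachford iteration [22], and the same fixed-point equation appears in [11]. Modifying the barrier outside a box is an idea used in [23].
2. The weighted centers of the $2^n$ orthants define an orthonormal basis, so averages over signs become Frobenius norms. This is a quadratic analogue of Varchenko's orthogonality theorem for hyperplane arrangements [21].
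3. We bound the average $\ell_\infty$-speed of the centers when the matrix changes (Lemmas 9 and 10). This is the central estimate. It uses a coupling theorem for determinantal measures [25,26].

Section 2 defines the problem and the path, and Section 3 gives the search direction and the algorithm. Section 4 contains the analysis, and Section 5 the iteration bounds. Section 6 discusses special cases, and Section 7 concludes.

## 2. The Problem and Its Weighted Path

Products, quotients, minima and functions of vectors are taken componentwise, and $e$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The average over $\sigma\in\{-1,1\}^n$ is denoted by $\mathbb E_\sigma$.

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, and let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$ and $w\in\mathbb R^n_+$. For a sign vector $\sigma$, consider

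$$\min\ c^Tx+\tfrac12x^TQx-\sum_{i:\,w_i>0}w_i\log(\sigma_ix_i)\quad\text{s.t.}\quad Ax=b,\ \ \sigma x\ge0. \tag{1}$$

This is CQP when $w=0$, and LO when also $Q=0$. The optimality conditions are

$$Ax=b,\qquad A^Ty+s-Qx=c,\qquad xs=w,\qquad \sigma x\ge0,\ \ \sigma s\ge0. \tag{2}$$

We call $(x,y,s)$ an *$\varepsilon$-solution* if $\sigma x>0$, $\sigma s>0$ and

$$\max\big\{\|Ax-b\|,\ \|A^Ty+s-Qx-c\|,\ \|\sqrt{xs}-\sqrt w\|\big\}\le\varepsilon .$$

Fix $0<\varepsilon\le1$ and $R\ge1$, and put

$$\rho=\frac{\varepsilon}{2R},\qquad H=Q+\rho^{-1}A^TA+\rho I,\qquad h=c-\rho^{-1}A^Tb.$$

The following standard regularization argument removes the equality constraints.

**Lemma 1.** *Let $\sigma x>0$, $\sigma s>0$, $s=Hx+h$ and $\|\sqrt{xs}-\sqrt w\|\le\varepsilon$. Put $y=(b-Ax)/\rho$. If $\|(x,y)\|\le2R$, then $(x,y,s)$ is an $\varepsilon$-solution. Otherwise (2) has no solution $(x^*,y^*,s^*)$ with $\|(x^*,y^*)\|\le R$.*

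**Proof.** We have $Ax-b=-\rho y$ and $A^Ty+s-Qx-c=\rho x$, which gives the first claim. Suppose that such a solution exists, and let $r=\|(x,y)\|$. The same two identities give

$$(x-x^*)^T(s-s^*)\ge\rho x^T(x-x^*)+\rho y^T(y-y^*)\ge\rho\,r(r-R).$$

Since $xs^*+x^*s\ge2\sqrt{xs}\sqrt w$, the left side is at most $\|\sqrt{xs}-\sqrt w\|^2\le\varepsilon^2\le2\rho R^2$. Hence $r\le2R$. □

Let $M$ be symmetric positive definite, $q\in\mathbb R^n$ and $v>0$. The function $\frac12x^TMx+q^Tx-\sum_iv_i^2\log(\sigma_ix_i)$ has a unique minimizer in the orthant $\sigma x>0$. Writing it as $x=vd$, we see that

$$M(vd)+q=v/d,\qquad\sigma d>0 \tag{3}$$

has a unique solution $d$. We call it the *$\sigma$-center* of $(M,q,v)$. It depends smoothly on $(M,q,v)$ by the implicit function theorem.

To define the path, set

$$\alpha=\frac1{1+\|\sqrt w\|+\|h\|/\sqrt\rho},\quad \bar\beta=\frac{2\sqrt n}{\varepsilon},\quad T_1=\log\frac{10\sqrt n\,\|H\|}{\rho},\quad T_2=1+\log\frac{\bar\beta}{\alpha}.$$

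For $t\in[-T_1,T_2]$, define $H_t$ and $\beta(t)$ as follows.

| Range | $H_t$ | $\beta(t)$ |
|---|---|---|
| $-T_1\le t\le0$ | $H+\rho(\exp(-t)-1)I$ | $0$ |
| $0\le t\le1$ | $H$ | $\alpha t$ |
| $1\le t\le T_2$ | $H$ | $\alpha\exp(t-1)$ |

Let $h_t=\beta(t)h$, $w_t=e+\beta(t)^2w$ and $v_t=\sqrt{w_t}\ge e$. None of these depends on $\sigma$. Let $d(t)$ be the $\sigma$-center of $(H_t,h_t,v_t)$. Its logarithmic velocity and its $\ell_\infty$-length are

$$p(t)=\frac{\dot d(t)}{d(t)},\qquad\Lambda_\sigma=\int_{-T_1}^{T_2}\|p(t)\|_\infty\,dt .$$

**Lemma 2.** *Let $t\notin\{0,1\}$, $D=\operatorname{diag}(d(t))$ and $K=DH_tD$. Then $0\le\dot v_t\le v_t$ and $\|v_tp(t)\|\le\sqrt n$. Moreover:*

*(a) For $t<0$, we have $p=-(I+K)^{-1}DH_t^{1/2}CH_t^{1/2}d$, where $C$ is symmetric, does not depend on $\sigma$, and satisfies $\|C\|\le1$.*

*(b) For $0<t<1$, we have $\|p\|\le1$.*

*(c) For $t>1$, we have $v_tp=(I+K)^{-1}(K-I)(e/v_t)$.*

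**Proof.** Differentiating (3) and multiplying by $D$ gives

$$(I+K)(v_tp)=(I-K)\dot v_t-D\big(\dot H_t(v_td)+\dot h_t\big). \tag{4}$$

Since $K\succ0$, we have $\|(I+K)^{-1}(I-K)\|\le1$ and $\|(I+K)^{-1}DH_t^{1/2}\|\le\frac12$.

For $t<0$, take $C=H_t^{-1/2}\dot H_tH_t^{-1/2}$. Then $\|C\|\le1$, because $-\dot H_t=\rho\exp(-t)I\preceq H_t$. Here $v_t=e$ and $d^TH_td=n$, so $\|p\|\le\sqrt n/2$.

For $0<t<1$, we have $0\le\dot v_t\le\alpha\sqrt w\le e$. Thus (4) gives $\|v_tp\|\le\alpha(\|\sqrt w\|+\|h\|/\sqrt\rho)\le1$.

For $t>1$, we have $\dot v_t=v_t-e/v_t$. By (3), also $D\dot h_t=Dh_t=(I-K)v_t$. Substituting into (4) gives (c), and hence $\|v_tp\|\le\sqrt n$. □

## 3. Search Direction and Algorithm

We measure proximity by $\delta(x,s;t)=\|(xs-w_t)/v_t\|$. A pair $(x,s)$ is *$t$-centered* if

$$s=H_tx+h_t,\qquad\sigma x>0,\qquad\delta(x,s;t)\le\tfrac1{10}.$$

Such a pair satisfies $xs\ge0.9\,w_t$ and $\|\sqrt{xs}-v_t\|\le\frac1{10}$. Its *scaling* is $d=x/\sqrt{xs}$.

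Given a new parameter $t'$ and a weight vector $\omega>0$, apply Newton's method at $(x,s)$ to the system $s=H_{t'}x+h_{t'}$, $\sqrt{xs}=\sqrt\omega$. As in [5,8], the second equation gives

$$s\Delta x+x\Delta s=2\sqrt{xs}\,\big(\sqrt\omega-\sqrt{xs}\big).$$

The full step $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ is therefore determined by

$$s^+=H_{t'}x^++h_{t'},\qquad x^+/d+ds^+=2\sqrt\omega. \tag{5}$$

It requires one linear system, with matrix $H_{t'}+\operatorname{diag}(d)^{-2}$. With $z=\frac12(x^+/d-ds^+)$, we have

$$x^+/d=\sqrt\omega+z,\qquad ds^+=\sqrt\omega-z,\qquad x^+s^+=\omega-z^2. \tag{6}$$

So the products fall short of the target $\omega$ by $z^2$. We keep the base point and raise the weights to compensate, up to a cap.

**Procedure** Trial$(x,s,t')$

1. Set $\omega=w_{t'}$.
2. Repeat $\lceil\log_2n\rceil+15$ times: compute $(x^+,s^+)$ from (5), and set $\omega=\min\{\omega+w_{t'}-x^+s^+,\ 2w_{t'}\}$.
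3. Return the last pair $(x^+,s^+)$. The trial *succeeds* if $\delta(x^+,s^+;t')\le\frac1{10}$.

By (6), $\omega\ge w_{t'}$ throughout. Intermediate pairs may leave the orthant. After a successful trial, however, $x^+/d$ and $ds^+$ have positive sum and positive product, so the returned pair is $t'$-centered.

**Algorithm:** Self-starting full-Newton step IPM

1. Set $t=-T_1$, $x=\sigma/(10\sqrt n\|H\|)^{1/2}$ and $s=H_tx$.
2. While $t<T_2$:
   - Set $t_+=\min\{t+1,T_2\}$ and run Trial$(x,s,t_+)$. Set $t_-=t_+$ if it succeeds, and $t_-=t$ otherwise.
   - While $t_+-t_->1/(4\sqrt n)$, run Trial$(x,s,t')$ with $t'=(t_-+t_+)/2$. Set $t_-=t'$ if it succeeds, and $t_+=t'$ otherwise.
   - Replace $(x,s)$ by the pair from the successful trial at $t_-$, and set $t=t_-$.
3. Apply the test of Lemma 1 to $(x/\bar\beta,s/\bar\beta)$.

The initial pair is centered, because $\|xs-e\|=\|x\,((H-\rho I)x)\|\le\frac1{10}$. The final pair satisfies $s=Hx+\bar\beta h$ and

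$$\|\sqrt{xs}-\bar\beta\sqrt w\|\le\tfrac1{10}+\sqrt n\le\bar\beta\varepsilon .$$

Hence Lemma 1 applies in Step 3.

## 4. Analysis of the Algorithm

### 4.1. The number of steps for fixed signs

We first show that the scaling of a centered pair is close to the center.

**Lemma 3.** *If $(x,s)$ is $t$-centered with scaling $d$, then $\|v_t\log(d(t)/d)\|\le\frac18$.*

**Proof.** Let $u=\sqrt{xs}$, $\lambda=\log(d(t)/d)$, $x^*=v_td(t)$ and $s^*=v_t/d(t)$. Since $H_t\succ0$,

$$0\le(x-x^*)^T(s-s^*)=e^T\big(u^2+v_t^2-2uv_t\cosh\lambda\big)\le\|u-v_t\|^2-e^T(uv_t\lambda^2).$$

Now use $\|u-v_t\|\le0.1$ and $u\ge0.9\,v_t$. □

The next lemma shows that an $\ell_\infty$ condition is enough for a trial to succeed.

**Lemma 4.** *Let $(x,s)$ be $t$-centered with scaling $d$. Let $t\le t'\le\min\{t+1,T_2\}$ and $\lambda=\log(d(t')/d)$. If $\|\lambda\|_\infty\le\frac78$, then Trial$(x,s,t')$ succeeds.*

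**Proof.** Write $v=v_{t'}$, $g^*=v\cosh\lambda$ and $z^*=v\sinh\lambda$. The pair $x^*=vd(t')$, $s^*=v/d(t')$ satisfies $x^*/d=g^*+z^*$ and $ds^*=g^*-z^*$.

Let $g^k=\sqrt\omega$ and $z^k$ be the vectors in repetition $k=0,1,\dots$. By (6),

$$g_i^{k+1}=\varphi_i(z_i^k),\qquad\text{where}\quad\varphi_i(z)=\sqrt{v_i^2+\min\{z^2,v_i^2\}}.$$

Each $\varphi_i$ has Lipschitz constant $1/\sqrt2$. Since $\sinh\frac78<1$, we also have $g_i^*=\varphi_i(z_i^*)$. Moreover,

$$0\le(x^+-x^*)^T(s^+-s^*)=\|g^k-g^*\|^2-\|z^k-z^*\|^2 .$$

It follows that $\|z^k-z^*\|\le\|g^k-g^*\|\le2^{-k/2}\|g^0-g^*\|$.

By Lemma 2, $v\le\exp(1)\,v_\tau$ for all $\tau\in[t,t']$. Lemmas 2 and 3 then give

$$\|v\lambda\|\le\exp(1)\big(\tfrac18+\sqrt n\big)\le4\sqrt n.$$

Since $g^0=v$ and $\cosh\lambda_i-1\le|\lambda_i|/2$, we obtain $\|g^0-g^*\|\le2\sqrt n$. In the last repetition, both errors are therefore at most $1/64$.

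Finally, $x^+s^+-v^2=\big((g^k)^2-(g^*)^2\big)-\big((z^k)^2-(z^*)^2\big)$. Here $|g^k+g^*|\le3v$ and $|z^k+z^*|\le3v$. Thus $\delta(x^+,s^+;t')\le6/64<1/10$. □

**Lemma 5.** *The algorithm is well defined, and its number of Newton steps satisfies*

$$N_\sigma=O\big((T_1+T_2+\Lambda_\sigma)\log^2(2n)\big).$$

**Proof.** Each pass through Step 2 makes $O(\log(2n))$ trials, each with $O(\log(2n))$ steps. At most $T_1+T_2+1$ passes begin with a successful trial. Any other pass ends with a failed trial at $t_+$, where $t_+-t_-\le1/(4\sqrt n)$. By Lemmas 2–4,

$$\frac78<\Big\|\log\frac{d(t_+)}{d}\Big\|_\infty\le\frac18+\int_t^{t_-}\|p\|_\infty+\frac14 .$$

So the integral exceeds $\frac12$. In particular $t_->t$, and the successful trial at $t_-$ exists. The intervals $(t,t_-)$ are disjoint, so there are at most $2\Lambda_\sigma$ such passes. □

### 4.2. Averaging over the signs

For the rest of this section, fix a symmetric positive definite matrix $M$. For $B\subseteq[n]=\{1,\dots,n\}$, let $M_B$ be the principal submatrix, with $\det M_\emptyset=1$. For a vector $d$ without zero entries, put $D=\operatorname{diag}(d)$, $K=DMD$ and

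$$\Psi_B(d)=\sqrt{\frac{\det M_B}{\det(I+K)}}\ \prod_{j\in B}d_j,\qquad\nu(B)=\Psi_B(d)^2 .$$

Since $\det(I+K)=\sum_B\det K_B$, the vector $\Psi(d)\in\mathbb R^{2^n}$ has unit length. The probability measure $\nu$ is determinantal, with kernel $K(I+K)^{-1}$. Let $\mathbf 1_i$ be the indicator of the event $i\in B$, and let $\pi_i=\mathbb E_\nu\mathbf 1_i\in(0,1)$.

**Lemma 6.** *Let $d^\sigma$ be the $\sigma$-center of a fixed triple $(M,q,v)$. The vectors $\Psi(d^\sigma)$ form an orthonormal basis of $\mathbb R^{2^n}$. Consequently, for every matrix $W$ that does not depend on $\sigma$,*

$$\mathbb E_\sigma\|W\Psi(d^\sigma)\|^2=2^{-n}\|W\|_F^2. \tag{7}$$

**Proof.** Let $d$ and $d'$ be the centers of two different orthants, and let $u=v(d-d')\ne0$. Subtracting their equations (3) gives $Mu=-u/(dd')$, that is, $(I+DD'M)u=0$. Therefore

$$\sum_B\det M_B\prod_{j\in B}d_jd_j'=\det(I+DD'M)=0 .$$

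So the $2^n$ unit vectors are pairwise orthogonal. □

Let $a_j$ be the $j$th column of $M^{1/2}$. Let $\Pi_B$ be the orthogonal projector onto the span of $\{a_j:j\in B\}$. The first identity in the next lemma is known; see, for example, [24].

**Lemma 7.** *For $\eta\in\mathbb R^n$ and $g=DM^{1/2}\eta$,*

$$\mathbb E_\nu\|\Pi_B\eta\|^2=g^T(I+K)^{-1}g,\qquad\operatorname{Cov}_\nu\big(\mathbf 1_i,\|\Pi_B\eta\|^2\big)=\big((I+K)^{-1}g\big)_i^2 .$$

**Proof.** Let $a=M^{1/2}\eta$, so that $\|\Pi_B\eta\|^2=a_B^TM_B^{-1}a_B$. Differentiating the identity $\det(I+DMD)=\sum_B\det M_B\prod_{j\in B}d_j^2$ with respect to $M$ in the direction $aa^T$ gives the first formula.

Its right side equals $a^T(M+D^{-2})^{-1}a$. Differentiating both sides with respect to $\log d_i^2$, with $\eta$ held fixed, gives the second formula. □

We next describe how $\Pi_B$ changes with $B$. In set operations we write $j$ for $\{j\}$. Define a length $\ell_j^B>0$ and a unit vector $u_j^B$ by

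$$\ell_j^Bu_j^B=(I-\Pi_{B\setminus j})a_j .$$

Neither depends on whether $j\in B$. For $j\in B$ we have $\det M_B=(\ell_j^B)^2\det M_{B\setminus j}$. The vectors $u_j^B/\ell_j^B$, $j\in B$, form the basis dual to $(a_j)_{j\in B}$. Hence

$$\Psi_B=\ell_j^Bd_j\Psi_{B\setminus j}\quad(j\in B),\qquad\Pi_B\eta=\sum_{j\in B}\frac{a_j^T\eta}{\ell_j^B}\,u_j^B. \tag{8}$$

For $j\ne k$, let $F=B\setminus\{j,k\}$ and $r=r_{jk}^B=(u_j^F)^Tu_k^F$. One Gram–Schmidt step gives

$$u_k^{F\cup j}=\frac{u_k^F-ru_j^F}{\sqrt{1-r^2}},\qquad(\ell_k^{F\cup j})^2=(1-r^2)(\ell_k^F)^2. \tag{9}$$

Thus $(u_j^B)^Tu_k^B$ equals $r$, $0$ or $-r$, according as $B$ contains none, one or both of $j,k$. Also,

$$\|u_k^{B\triangle j}-u_k^B\|^2=2-2\sqrt{1-r^2}\le2r^2. \tag{10}$$

Finally, define

$$\Gamma_B=\sum_{j=1}^nu_j^B(u_j^B)^T,\qquad\phi(B)=n+\sum_{j\ne k}(r_{jk}^B)^2,\qquad\Phi(M)=2^{-n}\sum_B\phi(B),$$

where the sum over $j\ne k$ runs over ordered pairs. Then $\|\Gamma_B\|^2\le\|\Gamma_B\|_F^2\le\phi(B)$. We will bound the average speed of the centers in terms of $\Phi=\Phi(M)$.

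### 4.3. Changing the weights

The following lemma handles case (c) of Lemma 2.

**Lemma 8.** *Let $d$ be the $\sigma$-center of a fixed triple $(M,q,v)$. Fix $\gamma\in[0,1]^n$, and let $\xi=(I+K)^{-1}(K-I)\gamma$. Then $\mathbb E_\sigma\|\xi\|_\infty^4\le4\Phi$.*

**Proof.** For any $d$ without zero entries, let $G(d)=\gamma^T(I+K)^{-1}\gamma$. Lemma 7 and (8), applied with $\eta=M^{-1/2}(\gamma/d)$, give

$$G(d)=\sum_B\Big\|\sum_{j\in B}\gamma_j\Psi_{B\setminus j}u_j^B\Big\|^2=\Psi^TS\Psi .$$

The symmetric matrix $S$ does not depend on $d$. Its only possibly nonzero entries are

$$S_{F,F}=\sum_{j\notin F}\gamma_j^2,\qquad S_{F\cup j,\,F\cup k}=-\gamma_j\gamma_kr_{jk}^F\quad(j\ne k,\ \ j,k\notin F).$$

Put $S_0=S-\frac12\|\gamma\|^2I$. Its diagonal contributes at most $n/4$ to $2^{-n}\|S_0\|_F^2$, and its other entries contribute at most $(\Phi-n)/4$. So $2^{-n}\|S_0\|_F^2\le\Phi/4$.

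We compute $d_i\,\partial G/\partial d_i$ in two ways. First, with $g=(I+K)^{-1}\gamma$ we have $\xi=\gamma-2g$, and

$$d_i\frac{\partial G}{\partial d_i}=-2g_i(Kg)_i=-2g_i(\gamma_i-g_i)=\frac{\xi_i^2-\gamma_i^2}{2}.$$

Second, $d_i\,\partial\Psi/\partial d_i=(\mathbf 1_i-\pi_i)\Psi$. This vector is orthogonal to $\Psi$ and has norm at most $\frac12$. Hence $|d_i\,\partial G/\partial d_i|\le\|S_0\Psi\|$.

Together these give $\|\xi\|_\infty^2\le1+2\|S_0\Psi\|$. By (7), $(\mathbb E_\sigma\|\xi\|_\infty^4)^{1/2}\le1+\sqrt\Phi\le2\sqrt\Phi$. □

### 4.4. Changing the matrix

Fix a symmetric matrix $C$ with $\|C\|\le1$, and put

$$Z_B=C\Pi_BC,\qquad\bar f(B)=\operatorname{tr}(Z_B\Gamma_B).$$

Exchanging one element of $B$ can move all $n$ vectors $u_k^B$. The next lemma shows that the resulting change in $\bar f$ is still controlled by two spectral norms.

**Lemma 9.** *If $|B\triangle B'|\le2$, then $|\bar f(B)-\bar f(B')|\le8(\|\Gamma_B\|+\|\Gamma_{B'}\|)$.*

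**Proof.** Let $U=B\cup B'$, $V=B\cap B'$ and $P=\Pi_U-\Pi_V$. Then $P$ is an orthogonal projector of rank at most $2$. There are three kinds of indices.

- If $k\in U\setminus V$, then $u_k^B$ lies in the range of $P$.
- If $k\notin U$, then $(I-P)(I-\Pi_B)a_k=(I-\Pi_U)a_k$. So $(I-P)u_k^B$ is a multiple of $u_k^U$.
- If $k\in V$, then $(I-P)u_k^B=\Pi_Vu_k^B$. This vector is orthogonal to $a_l$ for all $l\in V\setminus k$, so it is a multiple of $u_k^V$.

Define

$$\Omega=\sum_{k\notin U}u_k^U(u_k^U)^T+\sum_{k\in V}u_k^V(u_k^V)^T .$$

Since $\|(I-P)u_k^B\|^2=1-\|Pu_k^B\|^2$, the matrix $\Omega-(I-P)\Gamma_B(I-P)$ is positive semidefinite. Its trace is at most $\operatorname{tr}(P\Gamma_B)\le2\|\Gamma_B\|$. Also,

$$\Gamma_B-(I-P)\Gamma_B(I-P)=P\Gamma_B+(I-P)\Gamma_BP$$

has nuclear norm at most $4\|\Gamma_B\|$. Hence $\|\Gamma_B-\Omega\|_*\le6\|\Gamma_B\|$. The same argument applies to $B'$, with the same $\Omega$.

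Now write

$$\bar f(B)-\bar f(B')=\operatorname{tr}\big(Z_B(\Gamma_B-\Gamma_{B'})\big)+\operatorname{tr}\big((Z_B-Z_{B'})\Gamma_{B'}\big).$$

The claim follows from $\|Z_B\|\le1$ and $\|Z_B-Z_{B'}\|_*\le\|\Pi_B-\Pi_{B'}\|_*\le2$. □

We need one published result. Determinantal measures with a symmetric kernel are strongly Rayleigh [25], and strongly Rayleigh measures have the stochastic covering property [26, Proposition 2.2]. For $\nu$, this has the following consequence.

**(SC)** For each $i$, there is a coupling of $B\sim\nu(\cdot\mid\mathbf 1_i=1)$ and $B'\sim\nu(\cdot\mid\mathbf 1_i=0)$ in which $B'$ consists of $B\setminus i$ and at most one further element.

We can now handle case (a) of Lemma 2.

**Lemma 10.** *Let $d$ be the $\sigma$-center of $(M,0,e)$, and let $p=-(I+K)^{-1}DM^{1/2}CM^{1/2}d$. Then $\mathbb E_\sigma\|p\|_\infty^4\le100\,\Phi$.*

**Proof.** Let $\zeta=M^{1/2}d$ and $f(B)=\|\Pi_BC\zeta\|^2=\zeta^TZ_B\zeta$. Lemma 7, applied with $\eta=C\zeta$, gives

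$$p_i^2=\operatorname{Cov}_\nu(\mathbf 1_i,f-\bar f)+\operatorname{Cov}_\nu(\mathbf 1_i,\bar f). \tag{11}$$

We bound each term uniformly in $i$.

*The first term.* We have $\zeta=\sum_jd_ja_j$, and $a_j^T\zeta=1/d_j$ by (3). Therefore

$$(I-\Pi_B)\zeta=\sum_{j\notin B}\ell_j^Bd_j\,u_j^B,\qquad\Pi_B\zeta=\sum_{j\in B}\frac{u_j^B}{\ell_j^Bd_j}.$$

Adding these and using (8), we get, for every $B$,

$$\Psi_B\,\zeta=\sum_{j=1}^n\Psi_{B\triangle j}\,u_j^B. \tag{12}$$

Apply (12) first at $B$ and then at each $B\triangle j$. This yields

$$\Psi_Bf(B)=\sum_{j,k}m_{jk}^B\,\Psi_{B\triangle j\triangle k},\qquad m_{jk}^B=(u_j^B)^TZ_B\,u_k^{B\triangle j}.$$

The terms with $k=j$ sum to $\Psi_B\bar f(B)$. Hence $\Psi_B(f(B)-\bar f(B))=(W\Psi)_B$, where

$$W_{B,\,B\triangle\{j,k\}}=m_{jk}^B+m_{kj}^B\qquad(j\ne k)$$

and all other entries of $W$ vanish. The matrix $W$ does not depend on $\sigma$.

By (10), $|m_{jk}^B|\le|(u_j^B)^TZ_Bu_k^B|+\sqrt2\,|r_{jk}^B|$. So the squared norm of row $B$ of $W$ is at most

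$$2\sum_{j\ne k}(m_{jk}^B)^2\le4\operatorname{tr}(Z_B\Gamma_BZ_B\Gamma_B)+8\sum_{j\ne k}(r_{jk}^B)^2\le12\,\phi(B).$$

The Cauchy–Schwarz inequality and (7) now give

$$|\operatorname{Cov}_\nu(\mathbf 1_i,f-\bar f)|\le\tfrac12\|W\Psi\|,\qquad\mathbb E_\sigma\|W\Psi\|^2\le12\,\Phi. \tag{13}$$

*The second term.* Take the coupling in (SC), for which $|B\triangle B'|\le2$. By Lemma 9,

$$\begin{aligned}|\operatorname{Cov}_\nu(\mathbf 1_i,\bar f)|&=\pi_i(1-\pi_i)\,\big|\mathbb E[\bar f(B)-\bar f(B')]\big|\\&\le8\big(\pi_i\,\mathbb E\|\Gamma_B\|+(1-\pi_i)\,\mathbb E\|\Gamma_{B'}\|\big)\le8\,(\mathbb E_\nu\phi)^{1/2}.\end{aligned} \tag{14}$$

Formula (7), applied to the diagonal matrix with entries $\sqrt{\phi(B)}$, shows that $\mathbb E_\sigma\mathbb E_\nu\phi=\Phi$.

Combining (11), (13) and (14), we obtain

$$\big(\mathbb E_\sigma\|p\|_\infty^4\big)^{1/2}\le(\sqrt3+8)\sqrt\Phi\le10\sqrt\Phi .\qquad\square$$

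## 5. Iteration Bound

Lemmas 2, 8 and 10 show that, for all $t\notin\{0,1\}$,

$$\mathbb E_\sigma\|p(t)\|_\infty^4\le100\,\Phi(H_t). \tag{15}$$

The trivial estimate $\Phi\le n^2$ would only recover the order $\sqrt n$. We improve it using the standard arguments for the total influence of a monotone function on the cube [27].

**Lemma 11.** *Let $M$ be symmetric positive definite with condition number $\kappa$.*

*(a) We have $\Phi(M)\le n+n^{3/2}\log\kappa$.*

*(b) Choose a size uniformly from $\{1,\dots,n\}$, and let $J$ be a uniformly random subset of $[n]$ of that size. Then $\mathbb E_J\Phi(M_J)\le2n+4n\log\kappa$.*

**Proof.** The number $(\ell_k^B)^2$ is the minimum of $x^TMx$ over vectors supported on $B\cup k$ with $x_k=1$. It therefore lies between the extreme eigenvalues of $M$. Let $g_k(B)=\log(\ell_k^B)^2$, shifted by a constant so that $|g_k|\le\frac12\log\kappa$. By (9),

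$$(r_{jk}^B)^2\le-\log\big(1-(r_{jk}^B)^2\big)=g_k(B\setminus j)-g_k(B\cup j). \tag{16}$$

(a) Let $B$ be uniformly random. Put $\chi_j=1$ if $j\notin B$, and $\chi_j=-1$ otherwise. The mean of the right side of (16) is $2\,\mathbb E[\chi_jg_k]$. Hence

$$\sum_{j\ne k}\mathbb E(r_{jk}^B)^2\le\log\kappa\cdot\mathbb E\Big|\sum_{j\ne k}\chi_j\Big|\le\sqrt n\log\kappa$$

for each fixed $k$. Summing over $k$ proves (a).

(b) Draw $\theta$ uniformly from $[0,1]$, and include each index in $J$ independently with probability $\theta$. Then $|J|$ is uniform on $\{0,\dots,n\}$. Given $\theta$, a uniformly random subset $B$ of $J$ contains each index independently with probability $\theta/2$. For $j,k\in J$, the number $r_{jk}^B$ is the same for $M_J$ as for $M$.

Let $G_k(\theta)=\mathbb E[g_k(B)\mid\theta]$. Differentiating this polynomial and using (16) gives, for each fixed $k$,

$$\sum_{j\in[n]\setminus k}\mathbb E\big[(r_{jk}^B)^2\mid\theta\big]\le-2G_k'(\theta).$$

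Integrate over $\theta$ and sum over $k$. With $\Phi=0$ for the empty matrix, we get $\mathbb E\,\Phi(M_J)\le n+2n\log\kappa$. Conditioning on $J\ne\emptyset$ costs a factor of at most $2$. □

Define

$$L=\log\frac{2nR\,(1+\|Q\|+\|A\|+\|b\|+\|c\|+\|w\|)}{\varepsilon}.$$

This quantity involves no smallest singular value and no smallest positive weight. All implied constants below are absolute.

**Theorem 1.** *Let $n\ge2$. Fix $Q\succeq0$, $A$, $b$, $c$, $w\ge0$, $R\ge1$ and $0<\varepsilon\le1$, independently of $\sigma$.*

*For every $\sigma$, the algorithm stops after $N_\sigma=O(\sqrt n\,L\log^2n)$ full-Newton steps. It either returns an $\varepsilon$-solution or correctly reports that (2) has no solution with $\|(x,y)\|\le R$. For uniformly random $\sigma$,*

$$\mathbb E_\sigma N_\sigma\le\big(\mathbb E_\sigma N_\sigma^4\big)^{1/4}=O\big(n^{3/8}L^{5/4}\log^2n\big).$$

**Proof.** Correctness follows from Lemma 1, Section 3 and Lemma 5. We have $T_1+T_2=O(L)$. Since $\|p\|_\infty\le\sqrt n$ by Lemma 2, the bound for every $\sigma$ follows from Lemma 5.

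Each $H_t$ has condition number at most $\|H\|/\rho$, whose logarithm is $O(L)$. By Minkowski's integral inequality, (15) and Lemma 11(a),

$$\big(\mathbb E_\sigma\Lambda_\sigma^4\big)^{1/4}\le\int_{-T_1}^{T_2}\big(100\,\Phi(H_t)\big)^{1/4}dt=O\big(L\,(n^{3/2}L)^{1/4}\big).$$

Lemma 5 completes the proof. □

When the number of variables is also random, we obtain the exponent anticipated in [19].

**Theorem 2.** *Fix data as in Theorem 1. Choose $J$ as in Lemma 11(b), delete the variables outside $J$, and give the remaining variables independent uniform signs. The expected number of full-Newton steps on the resulting problem is $O(n^{1/4}L^{5/4}\log^2n)$.*

**Proof.** The path of the reduced problem uses the matrices $(H_t)_J$. Its parameter interval is contained in the interval $[-T_1,T_2]$ of the full problem. By (15), Jensen's inequality and Lemma 11(b), its expected length is at most

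$$\int_{-T_1}^{T_2}\big(100\,\mathbb E_J\Phi((H_t)_J)\big)^{1/4}dt=O\big(L\,(nL)^{1/4}\big).$$

Now apply Lemma 5. □

## 6. Special Cases

As in [13–15], the average in Theorem 1 includes sign patterns with no solution. By Hölder's inequality, restricting it to a fraction $\pi$ of the patterns multiplies the bound by at most $\pi^{-1/4}$. The following examples show what this means for three problem classes.

**Example 1 (strictly convex problems).** Suppose that there are no equality constraints and that $Q\succeq\lambda I$ with $\lambda>0$. This includes sign-constrained least squares with full column rank, and weighted matrix scaling. Every pattern is solvable, and its solution satisfies $x^TQx+c^Tx=e^Tw$. With $R=1+\|c\|/\lambda+\sqrt{e^Tw/\lambda}$, the algorithm therefore always returns an $\varepsilon$-solution.

**Example 2 (linear feasibility).** Let $Q=0$, $c=0$, $w=0$ and $n=2m$, with $(A,b)$ in general position. The coordinate hyperplanes cut $\{x:Ax=b\}$ into $\sum_{i\le m}\binom ni>2^{n-1}$ regions. So more than half of the patterns are feasible, and the expected bound also holds conditionally on feasibility.

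**Example 3 (linear optimization).** Programs whose inequalities and variables all have random directions take the form (1) after slack variables are added. For nondegenerate data, at most $\binom nm$ patterns have an optimum, which is a fraction $O(n^{-1/2})$. Theorem 1 bounds the unconditional average, as the classical simplex results do. It gives no improvement over $\sqrt n$ conditionally on the existence of an optimum.

## 7. Concluding Remarks

We have shown that square-root AET steps with corrected weights give a complete IPM for sign-invariant LO, CQP and weighted CQP, with $O(n^{3/8}L^{5/4}\log^2n)$ expected Newton steps. This is polynomially smaller than $\sqrt n\,L$ whenever $L\le n^{1/2-\eta}$ for a fixed $\eta>0$. That range includes all problems whose data norms, radius and inverse accuracy are polynomial in $n$.

We do not improve the worst-case bound, we do not claim that the exponent $3/8$ is optimal, and we report no numerical experiments. The proof uses the symmetry of $H$, so it does not cover general monotone complementarity problems.
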